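# The descriptive complexity of first-order Bayesian network specifications: A short proof that they capture PP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Cozman and Mauá: acyclic Bayesian network specifications, with rational probabilities and function-free first-order definitions, capture the complexity class PP on finite structures. We write each input relation periodically along the tape of a Turing machine, so that every input bit is the value of an atomic formula. The whole computation is then the unique solution of one first-order recurrence, on which the network conditions. The same argument shows that specifications with one second-order definition, having $k$ alternating quantifier blocks of which the first is existential, capture $\mathsf{PP}^{\Sigma^p_k}$.

**Keywords:** Bayesian networks; Finite model theory; Descriptive complexity; Probabilistic Turing machines

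## 1. Introduction

Many languages describe Bayesian networks through predicates and quantifiers, so that one finite text yields a network for every finite domain. Such a text can classify finite structures: enter a structure as evidence, and ask whether a designated event has conditional probability above $1/2$. Which sets of structures can be recognized in this way?

Following a note by Cozman [2], Cozman and Mauá [4, Theorem 2] showed that acyclic first-order specifications with rational probabilities recognize exactly the isomorphism-closed sets in PP. Their proof takes from Grädel [9] the sentences used to prove Fagin's theorem [7], and counts their models in the manner of Saluja et al. [14]. A somewhat leaner route starts instead from the computation tables of Papadimitriou [13] or Immerman [10]. Either way, one must describe the input string in logic, exclude malformed configurations, axiomatize the transitions, and match models with computation paths.

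Here these four tasks reduce to a single recurrence. The main idea is to let the logic choose the layout of the input. An atom $r(x_k,\dots,x_1)$, evaluated on the last digits of a tape position, spells out the truth table of $r$ again and again. We hand the machine exactly this periodic tape. The coin tosses are one more input relation, so the machine is deterministic and each bit of its computation is a function of earlier bits.

Several ingredients are borrowed. Computation tables go back to Cook [1], and their local rule is the one in [10,13], where nondeterministic choices are also kept in relations. Ebbinghaus and Flum [5] give each relation its own input tape. The statement of Lemma 1 is essentially known from Kolaitis's work on implicit definability [11] and from [14]; our contribution is its proof. Conditioning on a random linear order comes from [2,4], as does the general plan of the specification. Related uses of random relations and majority quantifiers appear in [6,12]. We have not seen the periodic layout used before. No theorem of descriptive complexity is assumed in what follows.

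Sections 2 and 3 fix definitions. Section 4 builds the recurrence. Section 5 proves the theorem, extends it to second-order definitions, and compares the argument with earlier ones. Section 6 concludes.

## 2. Relational Bayesian network specifications

We use the definitions of [4]. Formulas have equality but no function symbols or constants, and are first-order unless stated otherwise.

**Definition 1.** A *relational Bayesian network specification* (RELBN) is a finite set of predicates, each of which is either

- a *root*, with an assessment $\mathbb P(r)=\alpha$ for a rational $\alpha\in[0,1]$; or
- *defined*, by $r(x_1,\dots,x_k)\equiv\phi$ for a formula $\phi$ whose free variables are among $x_1,\dots,x_k$.

No predicate may depend on itself, directly or through other definitions. □

Given a finite domain, the groundings of the roots are independent, each true with the assessed probability. The definitions then determine all other groundings. This is the joint distribution of the grounded Bayesian network.

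Suppose a specification contains an input vocabulary $\mathcal V$ and two predicates of arity zero, the *conditioned* predicate $A$ and the *conditioning* predicate $B$. A finite $\mathcal V$-structure $\mathfrak A$ supplies a domain, and also the event $\mathbf E$ that the predicates in $\mathcal V$ are interpreted as in $\mathfrak A$. The specification *accepts* $\mathfrak A$ when $\mathbb P(B,\mathbf E)>0$ and $\mathbb P(A\mid B,\mathbf E)>1/2$. Equivalently,

$$\mathbb P(A,B,\mathbf E)>\mathbb P(\neg A,B,\mathbf E).\tag{1}$$

## 3. A bit of complexity theory

Take a linear order on a domain of size $N$. The *truth table* of a $k$-ary predicate lists its $N^k$ values in lexicographic order of the arguments. The *encoding* of a structure is $N$ in unary followed by its truth tables. (The padded encoding in [4] is interconvertible with this one in polynomial time.) An isomorphism-closed set of structures is in a complexity class when the language of all encodings of its members, under all orders, is in that class.

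A language is in PP when some polynomial-time machine that tosses fair coins accepts its members with probability greater than $1/2$, and all other strings with probability at most $1/2$ [8,13].[^1] We use the standard fact that a one-tape Turing machine can run any polynomial-time algorithm in polynomial time [13].

[^1]: The machines in [4] may choose uniformly among more than two transitions. The class is the same: pad all runs to one length, and draw each choice using the abstention device in the proof of Theorem 1.

## 4. A computation as the solution of one recurrence

An example shows the layout of the input.

**Example 1.** Take the domain $\{0,1,2\}$ and a unary predicate $r$ that holds of $0$ and $2$. Repeat the truth tables of equality and of $r$ on two tracks of a tape:

$$\begin{array}{r|llll} = & 100010001 & 100010001 & 100010001 & \cdots\\ r & 101101101 & 101101101 & 101101101 & \cdots\end{array}$$

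Number the cells from $0$. If the last two ternary digits of a cell's number are $x_2,x_1$, then the cell holds the truth values of $x_2=x_1$ and of $r(x_1)$. The domain size is visible as well, since three 0s separate the first two 1s on the equality track. □

**Lemma 1.** *Let $\mathcal W$ be a finite vocabulary, and let $G$ be a deterministic polynomial-time algorithm that accepts or rejects encodings of $\mathcal W$-structures. There are new predicates $T_1,\dots,T_b$, and sentences $\mathsf{run}$ and $\mathsf{yes}$ over $\mathcal W\cup\{<,T_1,\dots,T_b\}$, with the following property. For every $\mathcal W$-structure with $N\ge2$ elements and every linear order $<$ on its domain, exactly one interpretation of $T_1,\dots,T_b$ satisfies $\mathsf{run}$. This interpretation satisfies $\mathsf{yes}$ if and only if $G$ accepts the encoding of the structure under $<$.*

**Proof.** *The tape.* Take a tape with cells $0,1,2,\dots$. It has an input track for equality and one for each predicate in $\mathcal W$, each holding the corresponding truth table repeated forever. Its other tracks are work tracks, initially blank.

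Let $M$ be a deterministic one-tape machine that finds $N$ by counting the 0s between the first two 1s of the equality track, copies one period of each other input track to form the encoding, and runs $G$. It starts at cell $0$, never moves left of that cell, and stands still after halting. Its running time is polynomial in $N$. As $N\ge2$, we can fix $m$ such that $M$ always halts in fewer than $N^m$ steps. We take $m$ to be at least $2$ and at least every arity in $\mathcal W$.

*The table.* For $0\le t,x<N^m$, let $C(t,x)$ record the symbol in cell $x$ after $t$ steps, together with the state of $M$ if the head is on that cell. Write the finitely many possible records as strings of $b$ bits, so that $0^b$ is a record without the head, and the first bit is $1$ exactly when the record contains the accepting state. Set $C=0^b$ outside the table.

Each entry $C(t,x)$ of the table is a fixed function of the following bits:

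1. whether $t=0$, and whether $x=0$;
2. the initial bits of the input tracks in cell $x$;
3. the bits of $C(t-1,x-1)$, $C(t-1,x)$ and $C(t-1,x+1)$.

Indeed, items 1 and 2 determine row $0$. For $t>0$, a record changes only if the head was on that cell or arrives from a neighbor, and the record holding the head determines the step. The head cannot leave the table in fewer than $N^m$ steps, so it is correct to treat outside cells as headless. Hence bit $i$ of $C(t,x)$ is a Boolean function $f_i$ of these bits, where $f_i$ depends only on $M$. Define $f_i$ arbitrarily on arguments that never occur.

*The sentences.* Use $<$ to identify the domain with $\{0,\dots,N-1\}$, and read an $m$-tuple $\vec x=(x_m,\dots,x_1)$ as a number in base $N$. Order and successor on these numbers are expressed by

$$\vec x\prec\vec y:=\bigvee_{i}\Big(x_i<y_i\wedge\bigwedge_{j>i}x_j=y_j\Big),\qquad S(\vec x,\vec y):=\vec x\prec\vec y\wedge\neg\exists\vec z\,(\vec x\prec\vec z\wedge\vec z\prec\vec y).$$

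Let $T_i(\vec t,\vec x)$, of arity $2m$, stand for bit $i$ of $C(\vec t,\vec x)$. Every bit listed above is then expressed by a formula.

1. Use $\neg\exists\vec s\,S(\vec s,\vec t)$ and $\neg\exists\vec y\,S(\vec y,\vec x)$.
2. For the track of a $k$-ary predicate $r$, equality included, use the atom $r(x_k,\dots,x_1)$. This is correct because the last $k$ digits of $\vec x$ represent $\vec x\bmod N^k$.
3. For bit $j$, use $\exists\vec s\,\exists\vec y\,\big(S(\vec s,\vec t)\wedge\nu\wedge T_j(\vec s,\vec y)\big)$, where $\nu$ is respectively $S(\vec y,\vec x)$, $\vec y=\vec x$, or $S(\vec x,\vec y)$. This formula is false when the entry lies outside the table, as required.

Write $f_i$ as a propositional formula and substitute these formulas for its arguments, obtaining $\phi_i(\vec t,\vec x)$. Define

$$\mathsf{run}:=\forall\vec t\,\forall\vec x\,\bigwedge_{i=1}^b\big(T_i(\vec t,\vec x)\Leftrightarrow\phi_i(\vec t,\vec x)\big),\qquad \mathsf{yes}:=\exists\vec t\,\exists\vec x\;T_1(\vec t,\vec x).\tag{2}$$

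The table $C$ satisfies $\mathsf{run}$ by construction. The formula $\phi_i(\vec t,\vec x)$ consults the $T_j$ only in row $\vec t-1$, and not at all when $\vec t=0$. So, by induction on $\vec t$, every interpretation satisfying $\mathsf{run}$ agrees with $C$. Finally, $C$ satisfies $\mathsf{yes}$ exactly when $M$ accepts. □

## 5. The descriptive complexity of relational specifications

### 5.1. Capturing PP

We can now prove the theorem of Cozman and Mauá [4, Theorem 2].

**Theorem 1.** *Let $\mathcal V$ be a non-empty finite vocabulary. An isomorphism-closed set $\mathcal S$ of finite $\mathcal V$-structures is in PP if and only if some RELBN, with fixed conditioned and conditioning predicates, accepts exactly the members of $\mathcal S$.*

**Proof.** Suppose first that a RELBN accepts exactly $\mathcal S$. Write its assessments as $a_r/q$ with a common denominator $q$, and fix $\ell$ with $2^\ell\ge q$. Consider the following machine, in which to *abstain* is to answer by a fair coin toss.

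Reject if the input is not an encoding. Otherwise, for each of the $g$ groundings of roots, draw a uniform integer $0\le u<2^\ell$. Abstain if $u\ge q$; if not, make this grounding of $r$ true exactly when $u<a_r$. Then evaluate the definitions. Abstain if $B$ or $\mathbf E$ fails, and otherwise accept exactly when $A$ holds.

The machine runs in polynomial time, since the arities and formulas are fixed. All draws are below $q$ with probability $\kappa=(q/2^\ell)^g>0$, and given this event the sample has the distribution of the network. So the machine accepts with probability

$$\frac12+\frac\kappa2\Big(\mathbb P(A,B,\mathbf E)-\mathbb P(\neg A,B,\mathbf E)\Big).$$

By Expression (1), $\mathcal S$ is in PP.

Conversely, take a PP machine for $\mathcal S$. Fix $d$ such that it tosses at most $N^d$ coins on structures with $N\ge2$ elements. Add to $\mathcal V$ a $d$-ary predicate $\mathsf{coin}$. Let $G$ run the machine on the $\mathcal V$-part of its input, reading the tosses from the truth table of $\mathsf{coin}$, and apply Lemma 1 to $G$. Let $\mathsf{lin}$ be the sentence saying that $<$ is irreflexive, transitive and total. Make $\mathsf{coin}$, $<$, the $T_i$ and the predicates of $\mathcal V$ roots with probability $1/2$, and define

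$$A\equiv\mathsf{yes},\qquad B\equiv\mathsf{lin}\wedge\mathsf{run}.\tag{3}$$

Fix an input $\mathfrak A$ with $N\ge2$ elements. All interpretations of the roots are equally likely. By Lemma 1, exactly one of them satisfies $B$ and $\mathbf E$ for each pair consisting of a linear order and an interpretation of $\mathsf{coin}$. Thus $\mathbb P(B,\mathbf E)>0$, and conditioning leaves these pairs uniformly distributed. Consequently,

$$\mathbb P(A\mid B,\mathbf E)=\frac1{N!}\sum_{<}p_<,$$

where the sum is over linear orders, and $p_<$ is the probability that the machine accepts the encoding of $\mathfrak A$ under $<$. If $\mathfrak A\in\mathcal S$, every $p_<$ exceeds $1/2$. If $\mathfrak A\notin\mathcal S$, none does. So the specification decides $\mathfrak A$ correctly.

It remains to treat $N<2$. Up to isomorphism there are finitely many such structures, and each is described by a sentence. Let $\sigma$ be the disjunction of the descriptions of those in $\mathcal S$, and let $\mathsf{small}$ be $\forall x\forall y\,(x=y)$. Replace Expression (3) by

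$$A\equiv\sigma\vee(\neg\mathsf{small}\wedge\mathsf{yes}),\qquad B\equiv\mathsf{small}\vee(\mathsf{lin}\wedge\mathsf{run}).$$

Nothing changes for $N\ge2$. For $N<2$, the predicate $B$ always holds, and given $\mathbf E$ the predicate $A$ holds exactly when $\mathfrak A\in\mathcal S$. □

### 5.2. Adding second-order quantifiers

The proof of Theorem 1 is complete. The same recurrence also handles oracles.

For $k\ge1$, a *$k$ESOBN* is like a RELBN, except that one definition may begin with $k$ alternating blocks of quantifiers over predicates, the first block existential. This is the single-definition form of the language in [4, Theorems 3 and 4]. We use the usual description of $\Sigma^p_k$ [15,16]: a language $O$ is in $\Sigma^p_k$ exactly when, for some polynomial $p$ and polynomial-time relation $R$,

$$u\in O\iff\exists y_1\forall y_2\cdots y_k\;R(u,y_1,\dots,y_k),$$

with $k$ alternating quantifiers over bit strings of length $p(|u|)$.

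**Theorem 2.** *Let $k\ge1$, and let $\mathcal V$ be a non-empty finite vocabulary. An isomorphism-closed set $\mathcal S$ of finite $\mathcal V$-structures is in $\mathsf{PP}^{\Sigma^p_k}$ if and only if some $k$ESOBN, with fixed conditioned and conditioning predicates, accepts exactly the members of $\mathcal S$.*

**Proof.** Given a specification, use the sampling machine of Theorem 1. Each grounding of the second-order definition is evaluated by one query to a $\Sigma^p_k$ oracle.

For the converse, repeat the proof of Lemma 1 with $G$ and $M$ using an oracle $O\in\Sigma^p_k$. The machine $M$ presents a query $u$ as $u100\cdots$ on a binary work track that starts with all 0s. Let the second bit of each record be the bit on this track. Now $C(t,x)$ depends on one further bit, namely whether row $t-1$ presents a word of $O$.

To express this bit, call an $m$-ary relation $Q$ *good* if its truth table is $u10\cdots0$ with $u\in O$. For $N\ge2$, the strings $y_i$ can be read as prefixes of the truth tables of predicates $Y_i$ of a sufficiently large fixed arity. Hence there is a deterministic polynomial-time algorithm $G'$ such that

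$$Q\text{ is good}\iff\exists Y_1\forall Y_2\cdots Y_k\;\big(G'\text{ accepts the encoding of }(Q,Y_1,\dots,Y_k)\big).$$

Lemma 1, applied to $G'$, gives fresh predicates $\vec T'$ and sentences $\mathsf{run}'$ and $\mathsf{yes}'$. By uniqueness, acceptance by $G'$ is expressed both by $\exists\vec T'(\mathsf{run}'\wedge\mathsf{yes}')$ and by $\forall\vec T'(\mathsf{run}'\Rightarrow\mathsf{yes}')$. Choose the form whose quantifier matches that of $Y_k$, so that there are still $k$ blocks. Substitute $T_2(\vec s,\cdot)$ for $Q(\cdot)$, renaming bound variables as needed, and take the result as the definition of a predicate $\mathsf{ask}(\vec s)$.

The further bit is $\exists\vec s\,(S(\vec s,\vec t)\wedge\mathsf{ask}(\vec s))$. It consults only row $\vec t-1$, so Expression (2) still has a unique solution. The specification is acyclic, because $\mathsf{ask}$ depends only on the roots $T_2$ and $<$. The rest of the proof of Theorem 1 applies unchanged. □

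### 5.3. A comment

Our argument still rests on a computation table. The saving lies in what must be written and checked about that table.

| Task | Proofs through Fagin's construction [4,9,10,13,14] | This proof |
|---|---|---|
| Describe the input | A formula locating the parts of the encoding and the blanks after it | One atom per predicate |
| Exclude malformed tables | Axioms making symbols, states or head positions unique | Not needed |
| Describe the steps | Clauses for the possible transitions, separate from those for the first row | One recurrence for all rows and borders |
| Count models | A correspondence with branching computation paths | A unique solution, by induction on the row |

The only work passed to the machine is counting some 0s and copying the truth tables. The first half of the proof of Theorem 1 follows the idea in [3,4] of letting unwanted samples accept and reject equally often, and applies it to the rational assessments as well.

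The proof also makes explicit two points that [4] passes over. The probability $p_<$ may vary with the order, and all that matters is that it stays on one side of $1/2$. Moreover, a one-element domain has only one $m$-tuple with which to index time, so it needs separate treatment.

## 6. Conclusion

We have shown that the capture of PP by RELBNs follows from one first-order recurrence over a periodic input. Because the recurrence has exactly one solution for each order and each sequence of tosses, conditioning on it leaves the tosses fair. One additional bit in the recurrence accounts for an oracle, and yields the classes $\mathsf{PP}^{\Sigma^p_k}$. The table predicates have arity $2m$, which grows with the exponent of the running time. It would be interesting to know what specifications of a fixed arity can express.
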